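\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\Re}{\operatorname{Re}}

\title{One measurement determines the source and the medium in nonlinear photoacoustic tomography with power-law attenuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Photoacoustic tomography (PAT) recovers an initial pressure from the sound wave that it emits, usually under the assumption that the acoustic medium is known. We study PAT for the Westervelt equation in $\R^3$ with uniform power-law attenuation when the medium is unknown. We prove that a single passive measurement determines the initial pressure, the sound speed, the nonlinearity coefficient, and the strength and order of the attenuation. The measurement may be taken on an arbitrarily small detector patch during an arbitrarily short time. The three unknown functions need only be bounded and measurable, with a positive nonlinearity in the body and a nonzero initial pressure. No genericity, closeness, monotonicity or geometric condition is imposed on them. The order of the attenuation must avoid one countable set, which is independent of the medium and the source. The proof shows that the memory term separates the multilinear wave interactions in the long-time tail of one solution. These interactions generate a function algebra, from which the medium is recovered by potential theory.
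\end{abstract}

\section{Introduction}\label{sec:intro}

In photoacoustic tomography (PAT), a light pulse heats a body $\Omega$ and creates a pressure $f$ inside it. The resulting sound wave is recorded outside, and $f$ is to be computed from the recording. For the linear wave equation with a known speed $c$, this problem is well understood \cite{SU09}, and regular memory terms can be included under convexity assumptions \cite{AP18}.

The speed inside a patient is not known, however, and an error in it distorts the image. One would therefore like to find $c$ and $f$ from the same recording. The linearization of this problem is unstable \cite{SU13}. In three dimensions, uniqueness has been obtained under structural hypotheses on the unknowns. These include harmonicity or independence of one variable \cite{LU15,KM20}, an ordering of the two speeds being compared \cite{KU25}, and other special forms or constitutive constraints \cite{KL25,CJLLT,Finite,Mor26}. Uniqueness without genericity assumptions is known in one dimension \cite{Fei25}.

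Sound in tissue is also attenuated and propagates nonlinearly. To include both effects in PAT, Gupta, Dey, Tala and Roy \cite{GDTR} used the nonlinear damped viscous wave equation
\[
u_{tt}-c^2\Delta u-d\,\mathcal M*\Delta u_t=\eta\,(u^2)_{tt},
\]
where $*$ denotes convolution on $(0,t)$ and the kernel $\mathcal M$ is nonnegative, nonincreasing and locally integrable. They studied local uniqueness and numerical reconstruction of $f$ when $c,d,\mathcal M$ and $\eta$ are all known. In this work we show that the two effects together make it unnecessary to know the medium. We take the Caputo--Wismer law of power-law attenuation \cite{Wis06} with a uniform relaxation time, that is,
\[
\mathcal M_\alpha(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad d=b\,c^2,\qquad 0<\alpha<1,\quad b>0 .
\]
The pressure then solves
\begin{equation}\label{eq:pde}
\begin{aligned}
&u_{tt}-c^2(x)\Delta u-b\,c^2(x)\,\mathcal M_\alpha*\Delta u_t=\eta(x)(u^2)_{tt}
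\quad\text{in }\R^3\times(0,\infty),\\
&u(x,0)=f(x),\qquad u_t(x,0)=0 .
\end{aligned}
\end{equation}
The data are the values of $u$ on $\mathcal D\times(t_1,t_2)$, where $\mathcal D$ is a detector set outside $\Omega$. All of $\alpha,b,c,\eta,f$ are unknown.

Earlier results on the coefficients of the Westervelt equation use excitations chosen by the observer. A full boundary map determines $\eta$ \cite{AUZ}, and also the speed and the diffusivity \cite{AP25}. Two specially designed sources give uniqueness of $c$ and $\eta$ for the linearized problem, including with fractional damping \cite{KR23}; see also \cite{RK26}. In PAT there is only one excitation, and it is itself unknown. For general semilinear wave equations, such a passive measurement can fail to determine the initial data together with the nonlinearity \cite{LLL}.

Our first contribution concerns the forward problem. For bounded measurable $c,\eta,f$ with $\|\eta\|_\infty\|f\|_\infty$ small, we construct a global solution that is bounded and holomorphic in a sector of complex times (Theorem~\ref{th:forward}). We then find the complete long-time expansion of every solution with this property, whether small or not.

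Our second and main contribution is Theorem~\ref{th:main}. It states that \emph{the data determine $(\alpha,b,c,\eta,f)$ for every nonzero $f$}, provided that $\alpha$ lies outside a fixed countable set. Trapping speeds, discontinuous coefficients and highly symmetric sources are all allowed. The conclusion cannot be attributed to attenuation alone. If $\eta=0$ and $\alpha,b$ are given, formula \eqref{eq:laplace} below shows that the data are equivalent to those of the lossless wave equation.

The proof has two parts. First, the tail of $u$ is a sum indexed by binary trees, in which each tree describes an iterated quadratic interaction. We show that the time profiles of the trees are sufficiently independent for each interaction to be read off separately. The reason is the algebraic independence of the numbers $\Gamma(1-j\alpha)$. Second, the interactions generate an algebra of sources whose exterior potentials are known. This gives the capacitary potentials of superlevel sets of certain interior fields, and hence the fields themselves.

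Several ingredients have precedents. Long-time tails and irrational orders are used for linear fractional equations in \cite{Yam21,JK23,Jan26}, and low-frequency expansions are used for PAT in \cite{LU15,KU25}. Recovering a medium from nonlinear interactions goes back to \cite{KLU}, where the interactions are separated by varying the sources. Tree expansions are classical \cite{But63}. Our last step adapts Schiffer's argument from obstacle scattering \cite{LP67}. To our knowledge, the separation of all interactions within one solution is new, as is its use to construct a function algebra.

The paper proceeds as follows. Section~\ref{sec:analysis} treats existence and long-time behavior. Section~\ref{sec:inverse} states and proves the uniqueness theorem. Section~\ref{sec:conclusion} discusses its scope.

\section{Analysis of the forward model}\label{sec:analysis}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary and connected exterior $\R^3\setminus\overline\Omega$. Our standing assumptions are
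\begin{equation}\label{eq:assumptions}
\begin{aligned}
&0<\alpha<1,\qquad b>0,\qquad c,\eta,f\in L^\infty(\R^3;\R),\qquad \operatorname{ess\,inf}c>0,\\
&c=1\ \text{ and }\ \eta=f=0\ \text{ outside }\Omega,\qquad \eta>0\ \text{ a.e. in }\Omega,\qquad f\ne0 .
\end{aligned}
\end{equation}
We put $\rho=c^{-2}$ and $\Sigma_\theta=\{t\ne0:|\arg t|<\theta\}$. Functions on $\Omega$ are extended by zero.

For a Banach space $X$, let $\mathcal H(X)$ be the space of functions $(0,\infty)\to X$ that have a bounded holomorphic extension to some $\Sigma_\theta$. We write $\hat v$ for the Laplace transform and use the following theorem \cite[Theorem 2.6.1]{ABHN}. For $0<\theta\le\pi/2$, a function $V$ is the transform of a function that is holomorphic on $\Sigma_\theta$ and bounded on smaller sectors if and only if $sV(s)$ is holomorphic on $\Sigma_{\pi/2+\theta}$ and bounded on smaller sectors. The extension of the transform is obtained by rotating the ray of integration.

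Let $I^\beta v=\Gamma(\beta)^{-1}t^{\beta-1}*v$. Two integrations in time turn \eqref{eq:pde} into
\begin{equation}\label{eq:integrated}
\rho\,\big[u-f-\eta(u^2-f^2)\big]=\Delta\big[I^2u+b\,I^{2-\alpha}(u-f)\big].
\end{equation}
A \emph{regular solution} is a real, exponentially bounded function $u\in C([0,\infty);L^2(\R^3))$ such that $u(0)=f$, $u|_\Omega\in\mathcal H(L^\infty(\Omega))$, and \eqref{eq:integrated} holds in the sense of distributions.

\begin{thm}\label{th:forward}
Assume \eqref{eq:assumptions}. There are $\varepsilon,C_0>0$, depending only on $\alpha,b,c,\Omega$, with the following property. If $\|\eta\|_\infty\|f\|_\infty\le\varepsilon$, then \eqref{eq:pde} has exactly one regular solution satisfying $|u|\le C_0\|f\|_\infty$ in $\Omega\times(0,\infty)$.
\end{thm}

A restriction on the size is natural here, since the equation degenerates where $2\eta u=1$. It is used only in this theorem.

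We begin with the stationary problem. The operator $A=-\rho^{-1}\Delta$ with domain $H^2(\R^3)$ is self-adjoint and nonnegative in $L^2(\R^3,\rho\,dx)$. For $\Re k>0$ put
\[
T(k)=k^2(A+k^2)^{-1}.
\]
Let $B$ be any closed ball whose interior contains $\overline\Omega$.

\begin{lem}\label{lem:resolvent}
\begin{enumerate}[(a)]
\item For each $\delta>0$, the operators $T(k)$ with $|\arg k|\le\pi/2-\delta$ are uniformly bounded on $L^2(\R^3)$ and from $L^\infty(\Omega)$ to $C(B)$. Moreover, $T(k)\to\mathrm{Id}$ strongly in $L^2(\R^3)$ as $k\to+\infty$.
\item As an operator from $L^2(\Omega)$ to $C(B)$, $T(k)$ is holomorphic for $\Re k>0$ and continues holomorphically to a disc about $0$. There $T(k)=\sum_{a\ge2}k^aT_a$, with
\begin{equation}\label{eq:T23}
T_2\psi(x)=G\psi(x):=\int_\Omega\frac{\rho(y)\psi(y)}{4\pi|x-y|}\,dy,\qquad
T_3\psi=-\frac1{4\pi}\int_\Omega\rho\,\psi\,dy .
\end{equation}
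\end{enumerate}
\end{lem}

\begin{proof}
The statements about $L^2(\R^3)$ follow from the spectral theorem. For the $L^\infty$ bound we may dilate so that $|k|=1$, as long as our constants depend only on $\delta$ and the upper and lower bounds of $\rho$. The function $v=T(k)\psi$ solves $-\Delta v+k^2\rho v=k^2\rho\psi$. Testing with $\bar k\chi^2\bar v$, where $\chi=e^{-\epsilon|x-x_0|}$, gives
\[
\Re k\int\chi^2\big(|\nabla v|^2+\rho|v|^2\big)\le2\epsilon\int\chi^2|v||\nabla v|+\int\rho\chi^2|\psi||v| .
\]
For small $\epsilon$ we obtain $\|\chi v\|_{L^2}\le C\|\psi\|_\infty$. Interior $H^2$ regularity and Sobolev embedding then give $|v(x_0)|\le C\|\psi\|_\infty$, uniformly in $x_0$.

Holomorphy for $\Re k>0$ follows from $H^2(\R^3)\subset C(B)$. Let $N(k):L^2(\Omega)\to C(B)$ be the entire family with kernel $e^{-k|x-y|}/(4\pi|x-y|)$. The function $v=(A+k^2)^{-1}\psi$ satisfies
\[
v=N(k)(\rho\psi)+k^2N(k)\big((1-\rho)v\big).
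\]
For small $k$ this is solved by a Neumann series, which proves (b).
\end{proof}

From now on, for the Laplace variable $s$, we set
\[
z=bs^\alpha,\qquad k=s(1+z)^{-1/2}.
\]
Choose $r\in(0,1)$ so that $k$ stays in a compact part of the disc of Lemma~\ref{lem:resolvent} when $|s|\le r$. We have $\arg k=\arg s-\frac12\arg(1+z)$, and $\arg(1+z)$ lies between $0$ and $\alpha\arg s$. Also, $|\arg(1+z)|$ has a positive lower bound for $|s|\ge r$ and $\pi/4\le|\arg s|\le3\pi/4$. Hence there is $\theta\in(0,\pi/4)$ such that $|\arg k|\le\pi/2-\theta$ whenever $s\in\Sigma_{\pi/2+\theta}$ and $|s|\ge r$. Thus $T(k)$ is holomorphic in $s\in\Sigma_{\pi/2+\theta}$, and
\begin{equation}\label{eq:Tbound}
\|T(k)\|_{L^\infty(\Omega)\to C(B)}\le C\min(1,|s|^2).
\end{equation}

With $W=s\hat u-zf/(1+z)$, the transform of \eqref{eq:integrated} reads
\[
(A+k^2)W=k^2\Big[\frac f{1+z}+\eta\big(s\widehat{u^2}-f^2\big)\Big].
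\]
Therefore \eqref{eq:integrated} is equivalent to the identity, for large real $s$,
\begin{equation}\label{eq:laplace}
s\hat u=\frac z{1+z}\,f+T(k)\Big[\frac f{1+z}+\eta\big(s\widehat{u^2}-f^2\big)\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:forward}]
The function $\omega(r)=\min(r^{\alpha-1},r^{-\alpha-1})$ is decreasing and integrable on $(0,\infty)$. Let $Y$ be the Banach space of holomorphic maps $V:\Sigma_{\pi/2+\theta}\to L^\infty(\Omega)$ with finite norm
\[
\|V\|_Y=\sup_s\|V(s)\|_\infty/\omega(|s|).
\]
Each $V\in Y$ is the transform of some $v\in\mathcal H(L^\infty(\Omega))$.

We first estimate products. For $|\phi|<\theta$, the values of $v$ on the ray $\arg t=\phi$ are given by the absolutely convergent inversion integral over the line $L_\phi=\{\Re(se^{i\phi})=0\}$. By Fubini's theorem,
\[
\widehat{v_1v_2}(s)=\frac1{2\pi i}\int_{L_\phi}V_1(\sigma)V_2(s-\sigma)\,d\sigma,\qquad \Re(se^{i\phi})>0 .
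\]
These half-planes cover $\Sigma_{\pi/2+\theta}$. At each point of $L_\phi$, one of $|\sigma|$ and $|s-\sigma|$ is at least $|s|/2$, and $\omega(|s|/2)\le4\omega(|s|)$. The integral of $\omega(|\cdot|)$ over any line is at most $2\|\omega\|_{L^1}$. Hence
\begin{equation}\label{eq:algebra}
\|\widehat{v_1v_2}\|_Y\le C\|V_1\|_Y\|V_2\|_Y .
\end{equation}

Write $u=e^{-t}f+v$ in $\Omega$. There \eqref{eq:laplace} becomes
\[
V=\Phi(V):=V_0+T(k)\,\eta\big[2fV(s+1)+\widehat{v^2}\,\big],
\]
where
\[
V_0=\Big(\frac z{s(1+z)}-\frac1{s+1}\Big)f+T(k)\Big[\frac f{s(1+z)}-\frac{2\eta f^2}{s(s+2)}\Big].
\]
In our sector, $|1+s|\asymp1+|s|$ and $|1+z|\asymp1+|z|$. So \eqref{eq:Tbound} gives $\|V_0\|_Y\le C_1\|f\|_\infty$ if $\varepsilon\le1$. By \eqref{eq:Tbound} and \eqref{eq:algebra}, the Lipschitz constant of $\Phi$ on the ball $\|V\|_Y\le2C_1\|f\|_\infty$ is at most $C\varepsilon$. For small $\varepsilon$, the map $\Phi$ is therefore a contraction of this ball into itself. Its fixed point is real for $s>0$ and gives $u|_\Omega$ with the stated bound.

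Define $\hat u$ on all of $\R^3$ by \eqref{eq:laplace}. For $\Re s\ge1$, Lemma~\ref{lem:resolvent}(a) gives
\[
\|\hat u-f/s\|_{L^2(\R^3)}\le C|s|^{-1-\alpha}.
\]
Laplace inversion now produces a regular solution.

If $\tilde u$ is another solution with the stated bound, subtract the two identities \eqref{eq:laplace} and apply Plancherel's theorem on $\Re s=1$. In $L^2(\Omega\times(0,\infty))$ we get $\|e^{-t}(u-\tilde u)\|\le C\varepsilon\|e^{-t}(u-\tilde u)\|$. Thus $u=\tilde u$ in $\Omega$ for small $\varepsilon$, and then everywhere by \eqref{eq:laplace}.
\end{proof}

Now let $u$ be any regular solution. Put $\mathsf X=L^\infty(\Omega)\times C(B\setminus\Omega)$. We regard its elements as functions on $B$, with $f=\eta=0$ on $B\setminus\Omega$. The right side of \eqref{eq:laplace} is a bounded holomorphic $\mathsf X$-valued function on a sector wider than a half-plane. Hence $u\in\mathcal H(\mathsf X)$. In particular, $u(x,t)$ is defined for every $x\notin\Omega$, as an exterior trace if $x\in\partial\Omega$, and is analytic in $t>0$.

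\subsection{The long-time expansion}

Suppose that $\alpha$ is irrational. The set
\[
\mathcal E=\{w+j\alpha:\ w,j\in\mathbb Z,\ w\ge0,\ j\ge1\}
\]
is locally finite, is closed under addition and contains no integer. Each of its elements determines $w$ and $j$. We need the following form of Watson's lemma.

\begin{lem}\label{lem:watson}
Let $v\in\mathcal H(X)$, let $N>0$ be a noninteger, and let $v_\nu\in X$ for $\nu\in\mathcal E$, $\nu<N$. The following are equivalent.
\begin{enumerate}[(i)]
\item On some sector about the positive axis,
$v(t)=\sum_{\nu<N}v_\nu t^{-\nu}/\Gamma(1-\nu)+O(|t|^{-N})$ as $t\to\infty$.
\item On some sector wider than the right half-plane,
$s\hat v(s)=\sum_{\nu<N}v_\nu s^\nu+P(s)+O(|s|^N)$ as $s\to0$, where $P$ is a polynomial of degree less than $N$ with $P(0)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $v$ and $s\hat v$ are bounded, each remainder estimate holds throughout a sector once it holds in the stated limit.

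Assume (ii). Invert the transform on a contour consisting of two rays in the left half-plane and an arc of radius $1/|t|$. The remainder contributes $O(|t|^{-N})$. By Hankel's formula, $s^{\nu-1}$ contributes $t^{-\nu}/\Gamma(1-\nu)$, while $P(s)/s$ contributes zero.

Assume (i), and put $m=\lfloor N\rfloor$. Since $m-N>-1$, we may transform $t^mv$ term by term along rays. This gives
\[
\partial_s^m\Big(\hat v-\sum_{\nu<N}v_\nu s^{\nu-1}\Big)=O(|s|^{N-m-1}).
\]
Since $N-m>0$, we may integrate $m$ times from $0$, and (ii) follows.
\end{proof}

By \eqref{eq:Tbound} and \eqref{eq:laplace}, $s\hat u=zf/(1+z)+O(|s|^2)$. So $u$ satisfies (ii) with $N=3/2$. If $u$ has an expansion of order $N$, then so does $u^2$, by (i). Near $0$, the operator $T(k)$ is a convergent power series in $(s,z)$ that is divisible by $s^2$. Hence \eqref{eq:laplace} gives an expansion of $u$ of order $N+2$. By induction, $u$ has expansions of all orders:
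\begin{equation}\label{eq:tail}
u(t)\sim\sum_{w\ge0,\ j\ge1}\frac{b^j\,U_{w,j}}{\Gamma(1-w-j\alpha)}\,t^{-w-j\alpha},\qquad U_{w,j}\in\mathsf X .
\end{equation}

We collect the coefficients in the formal series $\mathsf U=\sum U_{w,j}s^wz^j$. Multiplication in time corresponds to the commutative bilinear product
\begin{equation}\label{eq:star}
s^wz^j\star s^{w'}z^{j'}=
\frac{\Gamma\big(1-w-w'-(j+j')\alpha\big)}{\Gamma(1-w-j\alpha)\,\Gamma(1-w'-j'\alpha)}\;s^{w+w'}z^{j+j'} .
\end{equation}
By Lemma~\ref{lem:watson}, there are real $h_l\in L^\infty(\Omega)$, with $h_0=-f^2$, such that in $\Omega$
\[
s\widehat{u^2}-f^2\sim\mathsf U\star\mathsf U+\sum_{l\ge0}h_ls^l .
\]
The functions $h_l$ with $l\ge1$ depend on the entire history of $u$, and we shall need no information about them. Insert this expansion in \eqref{eq:laplace} and keep the terms containing $z$. We obtain
\begin{equation}\label{eq:formal}
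\mathsf U=\sum_{a\ge2,\ l\ge0}s^{a-2+l}\big[(1+z)^{-a/2}-1\big]F_{a,l}
+\sum_{a\ge2}s^a(1+z)^{-a/2}\,T_a(\eta\,\mathsf U\star\mathsf U),
\end{equation}
where
\begin{equation}\label{eq:leaves}
\begin{gathered}
F_{2,0}=-f,\qquad F_{3,0}=0,\qquad F_{a,0}=T_{a-2}f\quad(a\ge4),\\
F_{a,1}=0,\qquad F_{a,l}=T_a(\eta h_{l-2})\quad(l\ge2).
\end{gathered}
\end{equation}

We solve \eqref{eq:formal} by a sum over trees. A \emph{shape} is a finite rooted tree in which each node $p$ is either a leaf or an inner node with two ordered children $p',p''$. A \emph{tree} $\tau$ is a shape with an integer $a_p\ge2$ at every node and an additional integer $l_p\ge0$ at every leaf. We call $\tau$ \emph{principal} if all $l_p$ vanish.

To each node we attach a weight $w_p$, a scalar series $\varphi_p(z)$ and a function $X_p\in\mathsf X$. At a leaf,
\[
w_p=a_p-2+l_p,\qquad \varphi_p=(1+z)^{-a_p/2}-1,\qquad X_p=F_{a_p,l_p}.
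\]
At an inner node,
\begin{gather*}
w_p=a_p+w_{p'}+w_{p''},\qquad X_p=T_{a_p}(\eta X_{p'}X_{p''}),\\
s^{w_p}\varphi_p=s^{a_p}(1+z)^{-a_p/2}\big(s^{w_{p'}}\varphi_{p'}\star s^{w_{p''}}\varphi_{p''}\big).
\end{gather*}
The values at the root are denoted by $w_\tau,\varphi_\tau,X_\tau$. For a given tree, $\varphi_\tau$ depends only on $\alpha$. All three values are unchanged by \emph{flips}, that is, by exchanges of the two subtrees at a node.

\begin{prop}\label{prop:trees}
There are finitely many trees of each weight, and for every $w\ge0$,
\[
\sum_{j\ge1}U_{w,j}z^j=\sum_{w_\tau=w}\varphi_\tau(z)\,X_\tau .
\]
\end{prop}

\begin{proof}
A tree of weight $w$ has at most $w/2$ inner nodes, and all its integers are at most $w+2$. Splitting trees at the root shows that $\sum_\tau s^{w_\tau}\varphi_\tau X_\tau$ solves \eqref{eq:formal}. The solution is unique, because the last term of \eqref{eq:formal} raises the degree in $s$ by at least two.
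\end{proof}

\section{Theory of the inverse problem}\label{sec:inverse}

A bounded set $\mathcal D\subset\R^3\setminus\Omega$ is a \emph{detector set} if it has the following property: a function that is continuous on $\R^3\setminus\Omega$, harmonic outside $\overline\Omega$, zero on $\mathcal D$ and zero at infinity must vanish identically. The maximum principle and analytic continuation give these examples:
\begin{enumerate}[(a)]
\item the boundary $\partial\Omega$;
\item any ball outside $\overline\Omega$;
\item any nonempty open piece of a sphere whose interior contains $\overline\Omega$.
\end{enumerate}
We choose $B$ so that $\mathcal D\subset B$.

For irrational $\alpha$ put
\[
\gamma_j=\Gamma(1-j\alpha),\qquad j\ge1 .
\]
Let $\mathcal N\subset(0,1)$ consist of the rational numbers and of those irrational $\alpha$ for which $\gamma_1,\gamma_2,\dots$ are algebraically dependent over $\Q$.

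\begin{thm}\label{th:main}
The set $\mathcal N$ is countable. For $i=1,2$, let $(\alpha_i,b_i,c_i,\eta_i,f_i)$ satisfy \eqref{eq:assumptions} with $\alpha_i\notin\mathcal N$, and let $u_i$ be a corresponding regular solution of \eqref{eq:pde}. Suppose that
\[
u_1=u_2\quad\text{on }\mathcal D\times(t_1,t_2)
\]
for a detector set $\mathcal D$ and some $0\le t_1<t_2$. Then $\alpha_1=\alpha_2$, $b_1=b_2$, and almost everywhere
\[
c_1=c_2,\qquad\eta_1=\eta_2,\qquad f_1=f_2 .
\]
\end{thm}

We first separate the terms of Proposition~\ref{prop:trees}, and then recover the medium from them.

\subsection{Separation of the interactions}

We write $(x)_n=x(x+1)\cdots(x+n-1)$, with $(x)_0=1$.

\begin{lem}\label{lem:gamma}
\begin{enumerate}[(a)]
\item The set $\mathcal N$ is countable.
\item Let $\alpha\notin\mathcal N$ and let $E\subset\R$ be finite. There is $J_0$ such that the numbers $\gamma_j$, $j>J_0$, are algebraically independent over $\Q(E,\gamma_1,\dots,\gamma_{J_0})$.
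\end{enumerate}
\end{lem}

\begin{proof}
(a) There are countably many polynomials over $\Q$, and a nonzero meromorphic function has countably many zeros. So it suffices to show that the monomials
\[
M_e(\beta)=\prod_j\Gamma(1+j\beta)^{e_j},
\]
indexed by finitely supported multi-indices $e$, are linearly independent functions of $\beta$. We use the standard argument for hypergeometric terms \cite{PWZ}. We have $M_e(\beta+1)=R_e(\beta)M_e(\beta)$, where
\[
R_e(\beta)=\prod_j\prod_{r=1}^j(j\beta+r)^{e_j}.
\]
Suppose that $\sum P_eM_e=0$ is a relation with nonzero rational functions $P_e$ and with as few terms as possible. It has at least two terms. By minimality, the relation obtained by replacing $\beta$ with $\beta+1$ is proportional to it. Hence, for some $e\ne e'$ and some rational function $P$,
\[
R_e(\beta)/R_{e'}(\beta)=P(\beta+1)/P(\beta).
\]
Let $J$ be the largest index with $e_J\ne e'_J$. Sum the orders of each side over the points of $-1/J+\mathbb Z$, counting poles negatively. The right side gives $0$. The left side gives $e_J-e'_J$, since no fraction with denominator $j<J$ lies in this set. This is a contradiction.

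(b) The transcendence degree of $\Q(E,\gamma_1,\dots,\gamma_J)$ over $\Q(\gamma_1,\dots,\gamma_J)$ is finite and nonincreasing in $J$. It is therefore constant for $J\ge J_0$, for some $J_0$. After that index, each new $\gamma_J$ raises the transcendence degree of $\Q(E,\gamma_1,\dots,\gamma_J)$ over $\Q$ by one.
\end{proof}

The next result is the central step. It isolates each principal tree even in the presence of the trees that carry the uncontrolled functions $h_l$.

\begin{prop}\label{prop:separation}
Let $\alpha\notin\mathcal N$ and $w\ge0$. Suppose that the real numbers $x_\tau$ are invariant under flips and that
\begin{equation}\label{eq:relation}
\sum_{w_\tau=w}x_\tau\varphi_\tau(z)=0 .
\end{equation}
Then $x_\tau=0$ for every principal tree of weight $w$.
\end{prop}

\begin{proof}
\emph{Step 1: the coefficients of $\varphi_\tau$.} A \emph{labeling} of a shape $S$ is a family of integers $n=(n_p)_{p\in S}$, with $n_p\ge1$ at leaves and $n_p\ge0$ at inner nodes. Write $q\preceq p$ if $q$ is $p$ or a descendant of $p$. Put
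\[
|n|=\sum_pn_p,\qquad j_p=\sum_{q\preceq p}n_q,\qquad j_p^-=j_{p'}+j_{p''}=j_p-n_p\quad(p\text{ inner}).
\]
We use the identities
\[
(1+z)^{-a/2}=\sum_{n\ge0}\frac{(a/2)_n}{n!}(-z)^n,\qquad
\Gamma(1-w-j\alpha)=\frac{(-1)^w\gamma_j}{(j\alpha)_w}.
\]
Together with \eqref{eq:star}, they give for a tree $\tau$ of shape $S$
\[
\varphi_\tau(z)=\sum_n(-z)^{|n|}\mu_S(n)K_\tau(n),
\]
where
\[
\mu_S(n)=\prod_{p\ \mathrm{inner}}\frac{\gamma_{j_p^-}}{\gamma_{j_{p'}}\gamma_{j_{p''}}},\qquad
K_\tau(n)=\prod_{p\in S}\frac{(a_p/2)_{n_p}}{n_p!}\prod_{p\ \mathrm{inner}}
\frac{(j_{p'}\alpha)_{w_{p'}}\,(j_{p''}\alpha)_{w_{p''}}}{(j_p^-\alpha)_{w_{p'}+w_{p''}}}.
\]
Let $C_S(n)=\sum x_\tau K_\tau(n)$, summed over the trees of shape $S$ and weight $w$. Then \eqref{eq:relation} says that
\begin{equation}\label{eq:coefficient}
\sum_S\ \sum_{|n|=J}\mu_S(n)\,C_S(n)=0\qquad\text{for all }J\ge1 .
\end{equation}
Apply Lemma~\ref{lem:gamma}(b) to the set $E$ consisting of $\alpha$ and the $x_\tau$. The numbers $C_S(n)$ belong to $\mathbb F=\Q(E,\gamma_1,\dots,\gamma_{J_0})$. So \eqref{eq:coefficient} is an identity of Laurent polynomials over $\mathbb F$ in the independent variables $\gamma_j$, $j>J_0$.

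In Steps 2 and 3 we prove that every $C_S$ vanishes identically, by descending induction on the number of leaves. Only finitely many shapes occur. Fix $S$ with $m$ leaves, and assume the claim for all shapes with more leaves.

\medskip
\emph{Step 2: $C_S$ vanishes on a cone.} Define $j_p$ and $j_p^-$ for real $n$ by the same formulas. Let $\mathcal C$ be the set of $n\in(0,\infty)^S$ such that:
\begin{enumerate}
\item[(C1)] there is no nontrivial relation $\sum e_pn_p=0$ with integers $|e_p|\le2$;
\item[(C2)] $j_q<j_p^-$ whenever $q$ is a leaf and $p$ is inner;
\item[(C3)] the intervals $[j_p^-,j_p]$ of the inner nodes are pairwise disjoint.
\end{enumerate}
This is an open cone. To see that it is nonempty, choose rationally independent values that lie in $(1,2)$ at the leaves and are sufficiently small at the inner nodes. Condition (C3) then holds because different inner nodes have different sets of leaves below them.

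Let $n\in\mathcal C$ be an integer point with all $n_p>J_0$. Suppose that a labeled shape $(\tilde S,\tilde n)$ has at most $m$ leaves, that $|\tilde n|=|n|$, and that each $\gamma_j$ with $j>J_0$ has the same exponent in $\mu_{\tilde S}(\tilde n)$ as in $\mu_S(n)$. We claim that $(\tilde S,\tilde n)$ is obtained from $(S,n)$ by flips.

By (C1), the numbers $j_p$ and $j_p^-$ are all distinct. So $\mu_S(n)$ has $m-1$ factors in its numerator and $2m-2$ in its denominator, without cancellation. It follows that $\tilde S$ has exactly $m$ leaves, and that
\[
\{\tilde j_p^-\}=\{j_p^-\},\qquad\{\tilde j_p\}=\{j_p\}.
\]
The roots are included in the second equality because $|\tilde n|=|n|$. Identify the nodes of the two shapes through their values of $j$.

An inner node $p$ of $\tilde S$ satisfies $\tilde j_p^-\le j_p$, so it is inner in $S$ by (C2). The two shapes thus have the same inner nodes. Define a permutation $\pi$ of these nodes by $\tilde j_p^-=j_{\pi(p)}^-$. Then $j_{\pi(p)}^-\le j_p$, and (C3) improves this to $j_{\pi(p)}^-\le j_p^-$ for every $p$. Hence $\pi$ is the identity. Finally, by (C1), the equation $j_p^-=j_q+j_{\tilde q}$ holds only for $\{q,\tilde q\}=\{p',p''\}$. So every node has the same children and the same label in both shapes, which proves the claim.

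All flips of $(S,n)$ have the same values of $\mu$ and $C$. The coefficient of the monomial $\mu_S(n)$ in \eqref{eq:coefficient}, with $J=|n|$, is therefore a positive integer multiple of $C_S(n)$. Thus $C_S(n)=0$.

\medskip
\emph{Step 3: $C_S$ vanishes at every labeling.} As a function of an integer $n\ge0$, the quantity $(a/2)_n/n!$ is a polynomial when $a\ge2$ is even. When $a\ge3$ is odd, it is a polynomial times
\[
H(n)=\frac{(3/2)_n}{n!}\sim\frac{\sqrt n}{\Gamma(3/2)} .
\]
Hence there are polynomials $Q_I$, indexed by the subsets $I\subset S$, such that for every labeling
\[
C_S(n)\prod_{p\ \mathrm{inner}}(j_p^-\alpha)_w=\sum_{I\subset S}Q_I(n)\prod_{p\in I}H(n_p).
\]
The product on the left is positive. Suppose that some $Q_I$ is nonzero. Let $D$ be the largest value of $\deg Q_I+|I|/2$, and let $Q_I^{\rm top}$ be the leading homogeneous part of $Q_I$. For an integer point $n\in\mathcal C$, evaluate the identity at $Nn$, divide by $N^D$ and let the integer $N$ tend to infinity. Step 2 gives
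\[
\sum_{\deg Q_I+|I|/2=D}\Gamma(3/2)^{-|I|}\,Q_I^{\rm top}(n)\prod_{p\in I}\sqrt{n_p}=0 .
\]
By homogeneity and continuity this holds on all of $\mathcal C$. It is thus a polynomial identity in the variables $\sqrt{n_p}$. Different sets $I$ give different parities in these variables, so each $Q_I^{\rm top}$ in the sum is zero. This contradiction shows that $C_S=0$ and completes the induction.

\medskip
\emph{Step 4: the principal trees.} Fix any shape $S$ with $m$ leaves. For a node $p$ with parent $q$, put $r_p=j_p/j_q^-$, and put $r_p=1$ at the root. For a positive integer vector $n$ and $N\to\infty$,
\[
K_\tau(Nn)\sim N^{\sum_p(a_p/2-1)}\prod_p\frac{n_p^{a_p/2-1}\,r_p^{w_p}}{\Gamma(a_p/2)} .
\]
Since $\sum a_p=w+2m-\sum l_p$, the principal trees share one power of $N$, and all other trees have a smaller power. In a principal tree, $w_p=\sum_{q\preceq p}a_q-2m_p$, where $m_p$ is the number of leaves $q\preceq p$. Take the leading term of $C_S(Nn)=0$ and cancel the common factor $\prod_pn_p^{-1}r_p^{-2m_p}$. We get
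\begin{equation}\label{eq:monomials}
\sum_{\tau\ \mathrm{principal}}x_\tau\prod_{p\in S}\frac{\xi_p^{a_p}}{\Gamma(a_p/2)}=0,
\qquad \xi_p=\sqrt{n_p}\,\prod_{q\succeq p}r_q ,
\end{equation}
where the sum is over trees of shape $S$ and weight $w$. By homogeneity and continuity, this holds for all $n\in(0,\infty)^S$.

The map $n\mapsto\xi$ is homogeneous of degree $1/2$. We show by induction on $S$ that it maps onto $(0,\infty)^S$. At the root $\xi_p=\sqrt{n_p}$, and this $n_p$ affects no other coordinate. This settles the case of one leaf. Otherwise, choose vectors $n',n''$ that give the prescribed values for the two subtrees of the root, each regarded as a shape on its own. Put
\[
\sigma=|n'|^{1/3}+|n''|^{1/3},\qquad\lambda'=\sigma|n'|^{-1/3},\qquad\lambda''=\sigma|n''|^{-1/3},
\]
and use $(\lambda')^2n'$ and $(\lambda'')^2n''$ in $S$. The coordinates in the first subtree are then multiplied by
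\[
\lambda'\,\frac{(\lambda')^2|n'|}{(\lambda')^2|n'|+(\lambda'')^2|n''|}=1,
\]
and the same holds for the second. This proves surjectivity.

Thus \eqref{eq:monomials} is a polynomial identity in $\xi$. Distinct principal trees of shape $S$ give distinct monomials, so all their coefficients $x_\tau$ vanish.
\end{proof}

For the rest of this section we assume the hypotheses of Theorem~\ref{th:main}.

\begin{lem}\label{lem:data}
We have $\alpha_1=\alpha_2$ and $b_1=b_2$. For every principal tree $\tau$, the functions $X_\tau^{(1)}$ and $X_\tau^{(2)}$ of the two media agree on $\mathcal D$.
\end{lem}

\begin{proof}
Fix $x\in\mathcal D$. By analyticity, $u_1(x,t)=u_2(x,t)$ for all $t>0$. So the two expansions \eqref{eq:tail} agree at $x$.

For either medium, there are four trees of weight $2$: three single leaves, and the principal tree with two leaves and all $a_p=2$. Put $Q=G(\eta f^2)(x)$, which is positive by \eqref{eq:assumptions}. Proposition~\ref{prop:trees} and \eqref{eq:leaves} give
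\[
b^JU_{2,J}(x)=(-b)^J\Big[(J+1)\,Gf(x)-Q+Q\sum_{\substack{j,j'\ge1\\ j+j'\le J}}\frac{\gamma_{j+j'}}{\gamma_j\gamma_{j'}}\Big].
\]
For $J\ge2$, the coefficient of $\gamma_J$ in this expression is
\begin{equation}\label{eq:leading}
(-b)^JQ\sum_{j=1}^{J-1}\frac1{\gamma_j\gamma_{J-j}},
\end{equation}
which is nonzero because $\alpha\notin\mathcal N$. By Lemma~\ref{lem:gamma}(b), it follows that $U_{2,J}(x)\ne0$ for all large $J$.

Consequently, for all large $J$, we have $2+J\alpha_1=w_J+j_J\alpha_2$ with integers $w_J\ge0$ and $j_J\ge1$. Subtracting two consecutive identities gives $\alpha_1=e+e'\alpha_2$ with integers $e,e'$. Since $\alpha_2$ is irrational, $w_J=2+Je$ and $j_J=Je'$. Hence $e\ge0$ and $e'\ge1$, so $\alpha_1\ge\alpha_2$. By symmetry, the orders are equal.

Now apply Lemma~\ref{lem:gamma}(b) with $E$ containing $b$, $Q$ and $Gf(x)$ for both media. Comparing the coefficients \eqref{eq:leading} gives $b_1^JQ_1=b_2^JQ_2$ for all large $J$. Thus $b_1=b_2$.

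All the coefficients $U_{w,j}(x)$ therefore agree. By Proposition~\ref{prop:trees}, the numbers $x_\tau=X_\tau^{(1)}(x)-X_\tau^{(2)}(x)$ satisfy \eqref{eq:relation}. Proposition~\ref{prop:separation} completes the proof.
\end{proof}

\subsection{Recovery of the medium and the initial pressure}

We now work with pairs $\psi=(\psi_1,\psi_2)$ in the real Banach algebra $L^\infty(\Omega)^2$, whose unit is $\mathbf1=(1,1)$. We write $f=(f_1,f_2)$ and $\eta=(\eta_1,\eta_2)$. The operators $G$, $T_a$ and $T(k)$ act on the $i$th component with the coefficient $\rho_i$. Their values are restricted to $\Omega$ when they are regarded as elements of this algebra.

Call $\psi$ \emph{matched} if $G_1\psi_1=G_2\psi_2$ outside $\Omega$. The matched pairs form a closed subspace. Since $\mathcal D$ is a detector set, it suffices to check this equality on $\mathcal D$.

\begin{lem}\label{lem:closure}
There is a closed subspace $\mathcal P\subset L^\infty(\Omega)^2$ that contains $f$ and $\mathbf1$ and has the following properties.
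\begin{enumerate}[(a)]
\item The closure $\mathcal A$ of $\eta\mathcal P$ is an algebra, and $q_+=\max(q,0)\in\mathcal A$ for every $q\in\mathcal A$.
\item If $q\in\mathcal A$ and $\psi\in\mathcal P$, then $q\psi$ is matched and $G(q\psi)\in\mathcal P$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider all expressions obtained from $f$ by finitely many operations
\[
(\psi,\psi')\mapsto L(\eta\psi\psi'),\qquad L\in\{\mathrm{Id},T_2,T_3,\dots\}.
\]
Let $\mathcal P$ be their closed linear span. It is invariant under these operations.

We claim that $\eta\psi\psi'$ is matched for any two such expressions $\psi,\psi'$. Fix $x\in\mathcal D$, and consider the difference of the two components of $G(\eta\psi\psi')(x)$. We use induction on the number of occurrences of $\mathrm{Id}$. If there are none, then $G(\eta\psi\psi')=\pm X_\tau$ for a principal tree whose leaves all carry $F_{2,0}=-f$. The difference then vanishes by Lemma~\ref{lem:data}.

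Otherwise, replace one occurrence of $\mathrm{Id}$ by $T(k)$. By Lemma~\ref{lem:resolvent}(b), the difference becomes an analytic function of $k\in[0,\infty)$. Its Taylor coefficients at $0$ vanish by the induction hypothesis, so it vanishes for every $k>0$. As $k\to+\infty$, the output of $T(k)$ converges to its input in $L^2(\Omega)^2$. The subsequent operations are multiplications by fixed bounded functions, the operators $\mathrm{Id}$ and $T_a$, and finally evaluation of $G$ at $x$. All are continuous on $L^2(\Omega)^2$. Passing to the limit proves the claim. By bilinearity and continuity, the claim extends to all $\psi,\psi'\in\mathcal P$.

By \eqref{eq:T23}, the element $T_3(\eta f^2)\in\mathcal P$ is a pair of negative constants. They are equal by Lemma~\ref{lem:data}, so $\mathbf1\in\mathcal P$. The identity $(\eta\psi)(\eta\psi')=\eta(\eta\psi\psi')$ shows that $\mathcal A$ is an algebra. It contains $q_+$, because $q_+$ is a uniform limit of polynomials in $q$ without constant term. Part (b) holds for $q\in\eta\mathcal P$ by the claim and the definition of $\mathcal P$. It extends to $\mathcal A$ by continuity.
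\end{proof}

An exterior potential does not determine its source in general. The algebra structure removes this ambiguity.

\begin{prop}\label{prop:rigidity}
If $g\in\mathcal A$ has nonnegative components, then $\rho_1g_1=\rho_2g_2$ a.e. in $\Omega$.
\end{prop}

\begin{proof}
The functions $v_i=G_ig_i$ belong to $C^1(\R^3)$, are nonnegative and superharmonic, and tend to zero at infinity. Since $-\Delta v_i=\rho_ig_i$, it suffices to prove that $v_1=v_2$ in $\Omega$. For $\ell>0$ put
\[
W_i=\{x\in\Omega:v_i>\ell\},\qquad K_i=\{x\in\overline\Omega:v_i\ge\ell\},\qquad O_i=\R^3\setminus K_i .
\]
By the minimum principle, $\{v_i<\ell\}$ has no bounded component. As it contains a neighborhood of infinity, it is connected. Hence $O_i=\{v_i<\ell\}\cup(\R^3\setminus\overline\Omega)$ is connected too.

\medskip
\emph{Step 1: absorption on the superlevel sets.} By Lemma~\ref{lem:closure}, $v=G(g\mathbf1)\in\mathcal P$, and therefore
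\[
q=\big(\eta(v-\ell\mathbf1)\big)_+\in\mathcal A .
\]
The function $q_i$ is positive a.e. on $W_i$ and zero elsewhere. For $\lambda\ge0$ consider the equation
\begin{equation}\label{eq:absorption}
y_i^\lambda=1-\lambda\,G_i(q_iy_i^\lambda).
\end{equation}
It says that $\Delta y_i^\lambda=\lambda\rho_iq_iy_i^\lambda$ in $\R^3$ and that $y_i^\lambda\to1$ at infinity. The operator $y\mapsto G_i(q_iy)$ is compact on $C(\overline\Omega)$, and the homogeneous equation has only the zero solution by the maximum principle. So \eqref{eq:absorption} has a unique solution, and it depends analytically on $\lambda\in[0,\infty)$.

For small $\lambda$, the Neumann series and Lemma~\ref{lem:closure}(b) show that $y^\lambda\in\mathcal P$ and that $qy^\lambda$ is matched. By \eqref{eq:absorption} and analyticity in $\lambda$,
\begin{equation}\label{eq:exterior}
y_1^\lambda=y_2^\lambda\quad\text{outside }\Omega,\qquad\text{for all }\lambda\ge0 .
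\end{equation}

\medskip
\emph{Step 2: the limit of infinite absorption.} The maximum principle shows that $0\le y_i^\lambda\le1$ and that $y_i^\lambda$ decreases as $\lambda$ increases. These functions are continuous and subharmonic. Their limit $y_i$ as $\lambda\to\infty$ is therefore upper semicontinuous and subharmonic on $\R^3$. It is harmonic in $O_i$.

If $\overline\Omega\subset\{|x|<R\}$, then $y_i\ge1-R/|x|$ for $|x|\ge R$. Since $O_i$ is connected, it follows that $y_i>0$ in $O_i$. On the other hand, \eqref{eq:absorption} gives $0\le G_i(q_iy_i)\le1/\lambda$ for all $\lambda>0$. Hence $y_i=0$ a.e. on $W_i$.

\medskip
\emph{Step 3: pointwise vanishing.} Consider the compact set
\[
Z=\{x\in\overline\Omega:\ v_1(x)=\ell,\ \text{and }x\in\partial\Omega\text{ or }\nabla v_1(x)=0\}\subset K_1 .
\]
The integral of $|\nabla v_1|$ over $\partial\Omega\cup\{\nabla v_1=0\}$ with respect to volume is zero. By the coarea formula, $Z$ has zero two-dimensional Hausdorff measure for almost every $\ell$. Fix such an $\ell$.

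A point $x\in K_1\setminus Z$ either satisfies $v_1(x)>\ell$, or lies in $\Omega$ and is a regular point of the level set. In both cases, $W_1$ has Lebesgue density at least $1/2$ at $x$. The mean value inequality and upper semicontinuity then give $y_1(x)\le\frac12y_1(x)$. Thus
\begin{equation}\label{eq:zero}
y_1=0\quad\text{on }K_1\setminus Z .
\end{equation}

We also note that $O_2\setminus Z$ is connected. Indeed, the radial projection of $Z$ from any point outside $Z$ has zero area. So any two points of a ball that lie outside $Z$ can be joined, within the ball, by two segments avoiding $Z$. A chain of balls in $O_2$ gives the assertion.

\medskip
\emph{Step 4: comparison of the superlevel sets.} Let $O$ be the component of $O_1\cap O_2$ that contains $\R^3\setminus\overline\Omega$. By \eqref{eq:exterior} and analytic continuation, $y_1=y_2$ in $O$. The set $O$ is open in $O_2\setminus Z$. If it had a boundary point $x\in O_2\setminus Z$, then $x$ would lie in $K_1\setminus Z$. By \eqref{eq:zero}, we would obtain
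\[
0<y_2(x)=\lim_{O\ni x'\to x}y_1(x')\le y_1(x)=0 ,
\]
which is impossible. Hence $O=O_2\setminus Z$, and so $O_2\cap K_1\subset Z$.

The open set $\{x\in\Omega:v_2<\ell<v_1\}$ is therefore contained in $Z$, and must be empty. This holds for almost every $\ell>0$, so $v_1\le v_2$ in $\Omega$. Exchanging the two media gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:gamma} shows that $\mathcal N$ is countable, and Lemma~\ref{lem:data} gives $\alpha_1=\alpha_2$ and $b_1=b_2$. Let $M=\max_i\|f_i\|_\infty$. The pairs $\eta$, $\eta^2$ and $\eta(f+M\mathbf1)$ are nonnegative and belong to $\mathcal A$. Proposition~\ref{prop:rigidity} gives, a.e. in $\Omega$,
\[
\rho_1\eta_1=\rho_2\eta_2,\qquad
\rho_1\eta_1^2=\rho_2\eta_2^2,\qquad
\rho_1\eta_1(f_1+M)=\rho_2\eta_2(f_2+M).
\]
Both sides of the first identity are positive. Dividing the other two by it gives $\eta_1=\eta_2$ and $f_1=f_2$. The first identity then gives $c_1=c_2$.
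\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the Westervelt model of PAT with uniform power-law attenuation, one recording determines the initial pressure together with all the acoustic parameters. The nonlinearity creates an infinite family of secondary sources from any nonzero initial pressure, and the memory keeps their signals distinguishable. Theorem~\ref{th:main} applies to regular solutions of any size. Theorem~\ref{th:forward} supplies such solutions whenever $\|\eta\|_\infty\|f\|_\infty$ is sufficiently small.

Several questions remain open. Although $\mathcal N$ is countable, deciding whether a particular irrational order belongs to it is a problem in transcendental number theory. We do not know whether uniqueness can fail on $\mathcal N$, and the classical viscous case $\alpha=1$ is not covered. Our proof uses time-independent coefficients, a constant ratio $d/c^2$, and a linear medium outside the body. Finally, it relies on analytic continuation in time and on infinitely many terms of the tail, so it gives no stability estimate.

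\end{document}
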